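\documentclass[a4paper,10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}

\begin{document}

\title{Control of the Kawahara equation with one boundary input}
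\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Kawahara equation on $(-1,0)$ with three homogeneous conditions at the right endpoint. Earlier controllability results for this problem act on both the Dirichlet and the Neumann data at the left endpoint. We prove that either one suffices. For the linear equation we construct a single flat output and obtain null controllability in any time with one control of Gevrey order $s$, for every $s>1$. This range is optimal. One control, in $H^{2/5}$ (Dirichlet) or $H^{1/5}$ (Neumann), reaches every state that the pair reaches. These states are the functions in the Hardy--Smirnov space of an explicit octagon that satisfy the compatibility conditions at the right endpoint. For the nonlinear equation, one control steers any small $L^2$ state to any small function of that space satisfying the nonlinear compatibility conditions, and all states reached from rest by small controls are of this kind.
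\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and literature review}
Long waves of small amplitude on a layer of fluid are usually described by the Korteweg--de Vries (KdV) equation. When the Bond number is close to $1/3$, the third-order dispersion nearly vanishes and a fifth-order term has to be kept. The resulting model,
$$u_t+u_x+u_{xxx}-u_{xxxxx}+uu_x=0,$$
is named after Kawahara \cite{Kaw}. We study its boundary controllability on an interval, starting from the linear system
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
u_t+u_x+u_{xxx}-u_{xxxxx}=0,&(x,t)\in(-1,0)\times(0,T),\\
u(0,t)=u_x(0,t)=u_{xx}(0,t)=0,&t\in(0,T),\\
u(-1,t)=h_1(t),\quad u_x(-1,t)=h_2(t),&t\in(0,T),\\
u(x,0)=u_0(x),&x\in(-1,0).
\end{array}\right.
\end{equation}
By the \emph{nonlinear system} we mean \eqref{sys} with $uu_x$ added to the left-hand side of the equation. We ask three questions.

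\medskip\noindent\textbf{Problem $\mathcal A$: Null controllability with one input.} \emph{Can every $u_0\in L^2(-1,0)$ be driven to zero when one of $h_1,h_2$ is required to vanish? How regular can the other be?}

\medskip\noindent\textbf{Problem $\mathcal B$: Reachable functions with one input.} \emph{Which targets can be reached from zero, and are any lost when one input is removed?}

\medskip\noindent\textbf{Problem $\mathcal C$: The nonlinear system.} \emph{Do the answers persist near zero in the presence of $uu_x$?}

\medskip
Let us recall what is known. Glass and Guerrero \cite{GG} used a Carleman estimate to prove null controllability of \eqref{sys}, and local controllability to trajectories for nonlinear fifth-order equations, with both inputs active. Internal controls were treated by Chen \cite{Chen}.

The work closest to ours is that of Capistrano-Filho and da Silva \cite{CS}, who extended to \eqref{sys} the results of \cite{MRRR} on the linear KdV equation. With two flat outputs and two inputs, they obtained null controls of Gevrey order $s\in[\frac52,5)$. They also showed that a target is reachable if it satisfies the compatibility conditions at $x=0$ and is holomorphic in the disk $D(0,R)$, with
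$$R>4\cdot 6^{1/5}e^{1/(5e)}\approx 6.16.$$
They left open the description of the reachable states and the nonlinear problem. Later, Laurent, Rivas and Rosier \cite[Theorem 1.2]{LRR} proved a local controllability theorem for a large class of nonlinear equations. For the nonlinear Kawahara system it connects small compatible states holomorphic in $D(0,R)$, $R>20e^{1/(5e)}\approx21.5$, again with two inputs. We know of no earlier null controllability result for \eqref{sys} with one input.

Much more is known for the heat equation. The disk of \cite{MRR16} was replaced by the optimal square in \cite{DE}, Hardy--Smirnov and Bergman spaces were brought in by \cite{HKT}, and the reachable space was identified in \cite{HO}. Semilinear perturbations are studied in \cite{ELT,ET}.

\subsection{Flatness approach and main results}
The flatness approach writes the state and the controls in terms of the time derivatives of free functions, the flat outputs; see \cite{MRR14,MRRR}. In \cite{CS} these are $\partial_x^3u(0,t)$ and $\partial_x^4u(0,t)$. Once $h_1=0$ or $h_2=0$ is imposed they are no longer free, and we shall express both through one function.

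\begin{definition}[Function spaces]
A smooth function $u$ on a rectangle belongs to the Gevrey space $G^{s_1,s_2}$ if $|\partial_x^k\partial_t^mu|\le C^{k+m+1}k!^{s_1}m!^{s_2}$ for some $C$ and all $k,m$. The space $G^s$ in one variable is defined in the same way.

For a bounded open convex polygon $Q\subset\C$ containing $0$, let $E^2(Q)$ be the space of holomorphic functions on $Q$ with
$$\|f\|_{E^2(Q)}^2:=\sup\Big\{\int_\Sigma|f(z)|^2|dz|;\ \Sigma\subset Q\text{ a line segment}\Big\}<\infty.$$
By Lemma \ref{smirnov}, this is the classical Hardy--Smirnov space.
\end{definition}

States and controls are real valued. The control space is
$$\cU=H^{2/5}(0,T)\times H^{1/5}(0,T).$$
For $\iota\in\{1,2\}$, we denote by $\cU_\iota$ the subspace of pairs $h=(h_1,h_2)$ in which only $h_\iota$ may be nonzero. Our first result answers Problem $\mathcal A$.

\begin{theorem}[Null controllability]\label{thmA}
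Let $T>0$, $s>1$ and $\iota\in\{1,2\}$. For every $u_0\in L^2(-1,0)$ there is $h\in\cU_\iota$, with $h_\iota\in G^s([0,T])$ supported in $[T/3,2T/3]$, such that the solution of \eqref{sys} satisfies $u(\cdot,T)=0$ and
$$u\in C([0,T];L^2(-1,0))\cap G^{s/5,s}([-1,0]\times[\varepsilon,T])\quad\text{for all }\varepsilon\in(0,T).$$
For $s=1$ and $u_0\ne0$ there is no such solution, even with two inputs.
\end{theorem}

To describe the targets, put
$$Pu=\partial_xu+\partial_x^3u-\partial_x^5u,\qquad \beta=\frac{\sqrt5-1}2,\qquad d=\sin\frac\pi5,$$
and
$$\Omega=\{z\in\C;\ \Re(\nu z)<d\text{ for all }\nu\in\mathcal V\},\qquad \mathcal V=\{e^{ik\pi/10};\ k=\pm1,\pm3,\pm5,\pm7\}.$$
Thus $\Omega\subset D(0,1)$ is the open convex octagon with vertices $-1$ and $\beta e^{ik\pi/5}$, $|k|\le3$. Let $K\subset\Omega$ be the open kite with vertices $0$, $-1$ and $\beta e^{\pm3\pi i/5}$. A function $f$ holomorphic near $0$ is called \emph{compatible} if
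$$(\partial_x^kP^nf)(0)=0\qquad\text{for }k=0,1,2\text{ and all }n\ge0.$$
We identify holomorphic functions with their restrictions to $(-1,0)$ and set
$$\cR=\{f\in E^2(\Omega);\ f\text{ is real on }(-1,0)\text{ and compatible}\}.$$
The next result answers Problem $\mathcal B$.

\begin{theorem}[Reachable states]\label{thmB}
Let $T>0$, and let $Q$ be an open convex polygon with $K\cup\{0\}\subset Q\subset\Omega$. For a real $u_1\in L^2(-1,0)$ and the system \eqref{sys} with $u_0=0$, the following are equivalent:
\begin{enumerate}
\item[(a)] $u(\cdot,T)=u_1$ for some $h\in\cU$;
\item[(b)] $u(\cdot,T)=u_1$ for some $h\in\cU_1$;
\item[(c)] $u(\cdot,T)=u_1$ for some $h\in\cU_2$;
\item[(d)] $u_1\in\cR$;
\item[(e)] $u_1$ belongs to $E^2(Q)$ and is compatible.
\end{enumerate}
In \textup{(b)} and \textup{(c)} the control can be chosen as a bounded linear function of $u_1\in\cR$. There is no connected open set strictly containing $\Omega$ to which all elements of $\cR$ extend holomorphically.
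\end{theorem}

With both inputs, we recover the Gevrey regularity of \cite[Theorem 1.2]{CS} under a weaker assumption.

\begin{corollary}\label{cor}
Let $T>0$, and let $u_1$ be real on $[-1,0]$, compatible, and holomorphic in a neighborhood of $\overline K$, for instance in $D(0,R)$ for some $R>1$. Then there are $h_1,h_2\in G^5([0,T])$ such that the solution of \eqref{sys} with $u_0=0$ lies in $G^{1,5}([-1,0]\times[0,T])$ and satisfies $u(\cdot,T)=u_1$.
\end{corollary}

For the nonlinear system the compatibility conditions are those of \cite{LRR}. Define
$$J_0f=f,\qquad J_{n+1}f=-PJ_nf-\sum_{k=0}^n\binom nk (J_kf)\,\partial_xJ_{n-k}f,$$
so that $\partial_t^nu=J_nu$ for smooth solutions of the nonlinear equation. Let
$$\mathcal M=\{f\in E^2(\Omega);\ f\text{ is real on }(-1,0),\ (\partial_x^kJ_nf)(0)=0\text{ for }k=0,1,2,\ n\ge0\}.$$
Our last result answers Problem $\mathcal C$.

\begin{theorem}[The nonlinear system]\label{thmC}
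Let $T>0$ and $\iota\in\{1,2\}$. There are $\varepsilon,C>0$ with the following properties.
\begin{enumerate}
\item[(i)] If $u_0=0$ and $\|h\|_\cU\le\varepsilon$, the nonlinear system has a unique solution, $u(\cdot,T)\in\mathcal M$, and $\|u(\cdot,T)\|_{E^2(\Omega)}\le C\|h\|_\cU$.
\item[(ii)] If $u_0\in L^2(-1,0)$, $u_1\in\mathcal M$ and $\|u_0\|_{L^2}+\|u_1\|_{E^2(\Omega)}\le\varepsilon$, there is $h\in\cU_\iota$ with
$$\|h\|_\cU\le C\big(\|u_0\|_{L^2}+\|u_1\|_{E^2(\Omega)}\big)$$
for which the nonlinear system has a solution with $u(\cdot,T)=u_1$.
\end{enumerate}
\end{theorem}

\subsection{Further comments and outline}
We first specify what a solution is. Let $A=-P$, with domain
$$D(A)=\{v\in H^5(-1,0);\ v(-1)=v'(-1)=v(0)=v'(0)=v''(0)=0\}.$$
Its adjoint is $P$, with the condition $v''(0)=0$ replaced by $v''(-1)=0$. Both operators are dissipative, so $A$ generates a contraction semigroup $S(t)$ on $L^2=L^2(-1,0)$. A solution of \eqref{sys} is a function $u\in C([0,T];L^2)$ such that $u(0)=u_0$ and
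\begin{equation}\label{weak}
\frac d{dt}\langle u,\psi\rangle=\langle u,A^*\psi\rangle-h_1\psi^{(4)}(-1)+h_2\psi'''(-1)\qquad\text{for all real }\psi\in D(A^*).
\end{equation}
Existence for $h\in\cU$ follows from Proposition \ref{forward}, and uniqueness from \cite{Ball}. Applying \cite{Ball} to the primitive in time of a difference shows that the integrated form of \eqref{weak} has at most one solution even in $L^2(0,T;L^2)$.

A solution of the nonlinear system is a function $u\in Z_T:=C([0,T];L^2)\cap L^2(0,T;H^1)$ with
\begin{equation}\label{mild}
u(t)=\bar u(t)-\int_0^tS(t-t')(uu_x)(t')\,dt',
\end{equation}
where $\bar u$ solves \eqref{sys} with the same data.

\begin{remark}Some comments on the results and the methods are in order.
\begin{itemize}
\item[i.] The range $s>1$ comes from a stronger smoothing effect. Free solutions belong to $G^{1/5,1}$ for $t>0$ (Proposition \ref{smooth}), whereas \cite{CS} gives $G^{1/2,5/2}$.
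\item[ii.] Corollary \ref{cor} needs two inputs. If $u$ is smooth up to $t=T$, then $h_1=0$ forces $u_1(-1)=0$, and $h_2=0$ forces $u_1'(-1)=0$. In Theorems \ref{thmB} and \ref{thmC} we claim only Sobolev regularity of the controls.
\item[iii.] After rescaling, the proofs of Theorems \ref{thmA} and \ref{thmB} cover all intervals of length $\ell<\pi/\sqrt\beta\approx3.996$. We do not decide whether one input suffices on all longer intervals.
\item[iv.] Several ideas are borrowed. Cutting off the flat output of the free solution comes from \cite{MRR14,MRRR}, and building one flat output from the cofactors of a boundary condition is familiar from the control of beams \cite{FMRR}. Lemma \ref{nozero} combines P\'olya's factorization \cite{Polya} with a positivity argument in the spirit of \cite{GK}. The splitting of Smirnov functions along the sides of a polygon was used for the heat equation in \cite{HKT}. The use of null controllability to remove an initial state goes back to \cite{Seid}. Fixed points in spaces of holomorphic functions appear in \cite{ELT,ET}, and the time iteration in Section \ref{sec4} is a form of the method of \cite{LTT}; see also \cite{Marb}.
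\end{itemize}
\end{remark}

Section \ref{sec2} constructs the flat output and treats Problem $\mathcal A$. Section \ref{sec3} treats Problem $\mathcal B$, and Section \ref{sec4} treats Problem $\mathcal C$. Linear constructions are carried out with complex scalars. For real data we then take the real part, which for a holomorphic function $v$ means $\frac12(v(z)+\overline{v(\bar z)})$.

\section{Controllability result}\label{sec2}

In this section and the next, $-P$ is replaced everywhere by $p(\partial_x)$, where
$$p(\mu)=\mu^5-\ell^2\mu^3-\ell^4\mu=\mu(\mu^2-\ell^2/\beta)(\mu^2+\ell^2\beta),\qquad 0<\ell<\pi/\sqrt\beta .$$
The case $\ell=1$ is \eqref{sys}. Values of $\ell$ slightly larger than $1$ are needed for Corollary \ref{cor}. On functions that also depend on a parameter $\lambda$, primes and superscripts $(k)$ denote derivatives in the space variable.

\subsection{Flatness property}
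Consider the entire function
$$G(z,\lambda)=\frac1{2\pi i}\oint\frac{e^{\mu z}}{p(\mu)-\lambda}\,d\mu,$$
where the contour encloses all the poles. It solves $p(\partial_z)G=\lambda G$, and expansion at $\mu=\infty$ gives $G^{(k)}(0,\lambda)=\delta_{k4}$ for $0\le k\le5$. Hence $G$ and $G'$ form a basis of the solutions of $p(\partial)v=\lambda v$ with $v(0)=v'(0)=v''(0)=0$. Integrating over a circle $|\mu|=CR$, we get
\begin{equation}\label{Gbound}
|G^{(k)}(z,\lambda)|\le C_ke^{CR}\qquad\text{for }|z|\le1,\ R\ge1,\ |\lambda|\le R^5.
\end{equation}
Put $\gamma_k(\lambda)=G^{(k)}(-1,\lambda)$, and define the generating functions $\phi_n$ by
$$\Phi(x,\lambda)=\sum_{n\ge0}\phi_n(x)\lambda^n=
\begin{cases}\gamma_1G'-\gamma_2G,&\text{if }\iota=1,\\ \gamma_1G-\gamma_0G',&\text{if }\iota=2.\end{cases}$$
By construction $\Phi^{(2-\iota)}(-1,\lambda)=0$, which is the boundary condition that carries no control.

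\begin{proposition}\label{flat}
Let $1\le s<5$ and $H\ge1$, and let $w\in C^\infty([t_1,t_2])$ satisfy $|w^{(n)}|\le MH^nn!^s$ for all $n$. Then
$$u(x,t)=\sum_{n\ge0}\phi_n(x)w^{(n)}(t)$$
belongs to $G^{s/5,s}([-1,0]\times[t_1,t_2])$. It solves $u_t=p(\partial_x)u$, with $u=u_x=u_{xx}=0$ at $x=0$ and $\partial_x^{2-\iota}u=0$ at $x=-1$. Moreover,
\begin{equation}\label{flatest}
|\partial_x^k\partial_t^mu|\le M(2^sH)^mm!^s\exp\big(C_{k,s}H^{1/(5-s)}\big).
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{Gbound} and Cauchy's inequality on $|\lambda|=(n+1)^5$,
\begin{equation}\label{phin}
|\phi_n^{(k)}(x)|\le C_k^{n+1}/n!^5,\qquad x\in[-1,0].
\end{equation}
We use $(n+m)!\le2^{n+m}n!\,m!$ and $\sum_ny^n/n!^a\le2\exp(a(2y)^{1/a})$ for $y,a>0$. It follows that all the differentiated series converge uniformly and that \eqref{flatest} holds. The boundary conditions are inherited from $\Phi$. The equation follows from $p(\partial)\phi_0=0$ and $p(\partial)\phi_n=\phi_{n-1}$.

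Let $H_1=2^sH$, and choose $H_2\ge1$ with $H_1+\ell^2H_2^3+\ell^4H_2\le H_2^5$. By \eqref{flatest}, there is $M_1$ such that
$$|\partial_x^k\partial_t^mu|\le M_1H_2^kH_1^m(k+5m)!^{s/5}$$
for $k\le4$ and all $m$. Since $\partial_x^5u=\partial_tu+\ell^2\partial_x^3u+\ell^4\partial_xu$, induction extends this bound to all $k$. We conclude with $(k+5m)!\le2^k10^{5m}k!\,m!^5$.
\end{proof}

\subsection{Estimates at the controlled endpoint}
To show that $\Phi$ parameterizes every free solution, we shall divide by $\gamma_1$. The following lemma is the reason why one input suffices.

\begin{lemma}\label{nozero}
We have $\gamma_1(\lambda)\ne0$ for every $\lambda\in\C\setminus(0,\infty)$.
\end{lemma}

\begin{proof}
Let $\sigma=-\lambda$ and $g(x)=G(-x,\lambda)$ for $x\in[0,1]$. As $p$ is odd, $p(\partial)g=\sigma g$. The function $c(x)=\cos(\ell\sqrt\beta(x-\frac12))$ is positive on $[0,1]$, and $\partial^2+\ell^2\beta=(\partial+c'/c)(\partial-c'/c)$. Hence $p(\partial)=(\partial-a_4)\cdots(\partial-a_0)$, with the real coefficients
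$$a_0=0,\qquad a_1=-a_2=\ell/\sqrt\beta,\qquad a_3=-a_4=c'/c.$$
Set $a_{j+5}=a_j$, $v_0=g$ and $v_{j+1}=v_j'-a_jv_j$. Then
$$v_j'=a_jv_j+v_{j+1},\qquad v_{j+5}=\sigma v_j,\qquad v_j(0)=\delta_{j4}\quad(0\le j\le4).$$
Since $v_1=g'$, we must show that $v_1(1)\neq0$.

Recall that if a matrix $M(x)$ has nonnegative off-diagonal entries, $b\ge0$ and $y(0)\ge0$, then the solution of $y'=My+b$ is nonnegative. For $\sigma\ge0$ this applies to $(v_0,\dots,v_4)$. Then $v_4,v_3,v_2,v_1$ are, successively, positive on $(0,1]$.

By conjugation, it remains to treat $\Im\sigma>0$. The functions $w_{i,j}=\Im(\overline{v_i}v_j)$ satisfy
\begin{gather*}
w_{i,j}'=(a_i+a_j)w_{i,j}+w_{i+1,j}+w_{i,j+1},\\
w_{i,i}=0,\qquad w_{i,i+5}=|v_i|^2\Im\sigma,\qquad w_{i+5,j+5}=|\sigma|^2w_{i,j}.
\end{gather*}
So the twenty functions $w_{i,i+k}$, $0\le i\le4$, $1\le k\le4$, solve a system of the above type with zero initial data, and they are nonnegative. In particular,
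$$w_{1,5}'\ge(a_1+a_5)w_{1,5}+|v_1|^2\Im\sigma .$$
As $v_1(x)=x^3/6+O(x^4)$, this gives $w_{1,5}(1)>0$, and therefore $v_1(1)\ne0$.
\end{proof}

We turn to large $\lambda$. Inverting $\mu\mapsto\mu(1-\ell^2\mu^{-2}-\ell^4\mu^{-4})^{1/5}$ near infinity gives a function $\mathsf m$, holomorphic for $|y|\ge r_0$, with
$$p(\mathsf m(y))=y^5,\qquad \mathsf m(y)=y+O(1/y).$$
Let $\omega=e^{2\pi i/5}$, so that $\beta=\omega+\omega^{-1}$. Let $\rho=(-\lambda)^{1/5}$ be the principal root. For $|\rho|\ge r_0$, the roots of $p-\lambda$ are
\begin{equation}\label{roots}
\mu_j=\mathsf m(-\omega^j\rho)=-\omega^j\rho+O(1/\rho),\qquad j=-2,\dots,2.
\end{equation}
We take $r_0\ge1$ so large that the numbers $\mathsf m(-\omega^jy)$ are at least $|y|$ apart whenever $|y|\ge r_0$. The residue theorem gives
\begin{equation}\label{sums}
G(z,\lambda)=\sum_j\frac{e^{\mu_jz}}{p'(\mu_j)},\qquad
\Delta:=\gamma_1^2-\gamma_0\gamma_2=-\sum_{i<j}\frac{(\mu_i-\mu_j)^2e^{-\mu_i-\mu_j}}{p'(\mu_i)p'(\mu_j)} .
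\end{equation}
A zero of $\Delta$ is an eigenvalue of $A$. Hence $\Delta\ne0$ for $\Re\lambda>0$.

\begin{lemma}\label{asym}
There are $\eta\in(0,1]$, $R_*\ge1$ and $c,C>0$ such that:
\begin{enumerate}
\item[(i)] $|\gamma_1(\lambda)|\ge c$ if $\Re\lambda\le\eta$;
\item[(ii)] $|G^{(k)}(x,\lambda)|\le C|\rho|^{k-1}|\gamma_1(\lambda)|$ if $\Re\lambda\le1$, $|\lambda|\ge R_*$, $x\in[-1,0]$ and $k\le2$;
\item[(iii)] $|\Delta(\lambda)|\ge1$ if $\Re\lambda\le1$ and $|\Im\lambda|\ge\max\{R_*,|\Re\lambda|\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
As $\lambda\to\infty$ with $\Re\lambda\le1$, we have $|\arg\rho|\le\pi/10+o(1)$. Thus $\Re(\omega^j\rho)\le\Re\rho-c|\rho|$ for $j\ne0$, and the term $j=0$ dominates $\gamma_1$. This gives
$$|\gamma_1|\ge c|\rho|^{-3}e^{\Re\rho},\qquad |G^{(k)}(x,\lambda)|\le C|\rho|^{k-4}e^{\Re\rho}.$$
Item (ii) follows. Also, $\gamma_1$ has finitely many zeros with $\Re\lambda\le1$. They are positive by Lemma \ref{nozero}, which gives (i).

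In (iii) we may assume, by conjugation, that $\pi/20\le\arg\rho\le\pi/10+o(1)$. Then $\Re(\omega^j\rho)\ge0.4|\rho|$ for $j=0,-1$, and $\Re(\omega^j\rho)\le0.2|\rho|$ for the other $j$. So the term $(i,j)=(-1,0)$ dominates the second sum in \eqref{sums}, and its modulus tends to infinity.
\end{proof}

\subsection{Smoothing property}
We now show that the free solution has an analytic flat output.

\begin{proposition}\label{smooth}
For every $u_0\in L^2(-1,0)$ there is $\bar w\in C^\infty(0,\infty)$ such that, for $t>0$,
$$S(t)u_0=\sum_{n\ge0}\phi_n\,\bar w^{(n)}(t),\qquad
|\bar w^{(n)}(t)|\le Ce^{C(t+t^{-1/4})}\,n!\,(8/t)^{n+1}\|u_0\|_{L^2}.$$
In particular, $S(\cdot)u_0\in G^{1/5,1}([-1,0]\times[\varepsilon,T])$ for $0<\varepsilon<T$.
\end{proposition}

\begin{proof}
If $\Delta(\lambda)\ne0$, then
\begin{equation}\label{res}
(\lambda-A)^{-1}u_0=V+c_1G'+c_0G,\qquad V(x,\lambda)=-\int_0^xG(x-\xi,\lambda)u_0(\xi)\,d\xi,
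\end{equation}
where $c_0(\lambda)$ and $c_1(\lambda)$ solve
\begin{equation}\label{cramer}
\gamma_1c_1+\gamma_0c_0=-V(-1,\lambda),\qquad \gamma_2c_1+\gamma_1c_0=-V'(-1,\lambda).
\end{equation}

Let $\Gamma$ be the upward contour made of the segment $[\eta-iR_*,\eta+iR_*]$ and the half-lines leaving its endpoints in the directions $e^{\pm3\pi i/4}$. Two sectors of opening $\pi/4$ lie between $\Gamma$ and the line $\Re\lambda=\eta$. On $\Gamma$ and in these sectors, \eqref{Gbound} and Lemma \ref{asym}(iii) bound $|c_0|$, $|c_1|$ and $\|(\lambda-A)^{-1}u_0\|$ by $C\exp(C|\lambda|^{1/5})\|u_0\|$.

Fix $t>0$. The function $e^{\lambda t}(\lambda-A)^{-1}$ is bounded on the oblique sides of the sectors by this estimate, and on their vertical sides because $S$ is contractive. By the Phragm\'en--Lindel\"of theorem it is bounded in the sectors. For $u_0\in D(A^2)$ we have the inversion formula \cite[Section 1.7]{Pazy}
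$$S(t)u_0=\lim_{N\to\infty}\frac1{2\pi i}\int_{\eta-iN}^{\eta+iN}e^{\lambda t}(\lambda-A)^{-1}u_0\,d\lambda,$$
and the identity $(\lambda-A)^{-1}u_0=\lambda^{-1}u_0+\lambda^{-2}Au_0+\lambda^{-2}(\lambda-A)^{-1}A^2u_0$. The latter shows that the integrals across the sectors along $\Im\lambda=\pm N$ are $O(1/N)$. Hence
\begin{equation}\label{contour}
S(t)u_0=\frac1{2\pi i}\int_\Gamma e^{\lambda t}(\lambda-A)^{-1}u_0\,d\lambda .
\end{equation}
Since $\Re\lambda\le C-|\lambda|/2$ on $\Gamma$, this extends by density to all $u_0\in L^2$.

Put $W=c_1/\gamma_1$ if $\iota=1$, and $W=c_0/\gamma_1$ if $\iota=2$. By \eqref{cramer},
$$(\lambda-A)^{-1}u_0-W\Phi=\begin{cases}V-V'(-1,\lambda)\,G/\gamma_1,&\text{if }\iota=1,\\ V-V(-1,\lambda)\,G'/\gamma_1,&\text{if }\iota=2.\end{cases}$$
By Lemma \ref{asym}(i), the right-hand side is holomorphic and $O(\exp(C|\lambda|^{1/5}))$ in the whole half-plane $\Re\lambda\le\eta$. Closing $\Gamma$ to the left, we see that it contributes nothing to \eqref{contour}. Define
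$$\bar w(t)=\frac1{2\pi i}\int_\Gamma e^{\lambda t}W(\lambda)\,d\lambda .$$
By \eqref{phin}, $\sum_n|\phi_n||\lambda|^n\le C\exp(C|\lambda|^{1/5})$. So $e^{\lambda t}W\Phi$ can be integrated term by term, which gives the expansion of $S(t)u_0$. The bound on $\bar w^{(n)}$ follows from
$$|\lambda|^n\le n!\,(8/t)^ne^{t|\lambda|/8},\qquad C|\lambda|^{1/5}\le t|\lambda|/8+C't^{-1/4}.$$
The last assertion is Proposition \ref{flat} with $s=1$.
\end{proof}

\subsection{Null controllability results}

\begin{proof}[Proof of Theorem \ref{thmA}]
Gevrey spaces increase with the order, so we may assume $s<5$. Take $\theta\in G^s([0,1])$ with $\theta=1$ on $[0,\frac13]$ and $\theta=0$ on $[\frac23,1]$. Set
$$w(t)=\theta(t/T)\bar w(t),\qquad u(x,t)=\sum_{n\ge0}\phi_n(x)w^{(n)}(t),\qquad 0<t\le T.$$
By Proposition \ref{smooth}, $w\in G^s([\varepsilon,T])$ for every $\varepsilon\in(0,T)$, and $u(t)=S(t)u_0$ for $t\le T/3$. Clearly $u(t)=0$ for $t\ge2T/3$. By Proposition \ref{flat}, $u$ has the stated regularity and solves \eqref{sys} with $h_\iota=\partial_x^{\iota-1}u(-1,\cdot)$, the other input being zero.

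Finally, suppose that a solution with $u(\cdot,T)=0$ has the stated regularity with $s=1$. Then $\partial_t^nu(\cdot,T)=p(\partial_x)^nu(\cdot,T)=0$ for all $n$. Analyticity in $t$ gives $u=0$ on $(0,T]$, and so $u_0=0$.
\end{proof}

We shall need the cost of this control. For $s=2$ and $T\le1$, Proposition \ref{flat} applies on $[T/3,T]$ with $H=C/T$ and $M=\exp(CT^{-1/4})\|u_0\|_{L^2}$. Thus \eqref{flatest} gives
\begin{equation}\label{cost}
\|h\|_{C^1([0,T])}+\|u\|_{C^1([-1,0]\times[T/3,T])}\le\exp(CT^{-1/3})\|u_0\|_{L^2},\qquad 0<T\le1 .
\end{equation}

\section{The class of reachable functions}\label{sec3}

We first show that two inputs reach only elements of $\cR$. We then construct, backward in time, a trajectory with one input that ends at a given compatible function.

\subsection{Auxiliary results}
Write $\cL q(w)=\int_0^\infty e^{-ws}q(s)\,ds$. This operator maps $L^2(0,\infty)$ onto the Hardy space of the half-plane $\Re w>0$. Let $\Sigma$ be a segment or a Lipschitz graph, in any direction, contained in that half-plane. Arc length on $\Sigma$ is a Carleson measure, so Carleson's embedding theorem \cite[Chapter II]{Gar} gives
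\begin{equation}\label{carleson}
\int_\Sigma|\cL q(w)|^2|dw|\le C\|q\|_{L^2(0,\infty)}^2,
\end{equation}
where $C$ depends only on the Lipschitz constant.

\begin{lemma}\label{smirnov}
Let $Q\ni0$ be a bounded open convex polygon whose sides lie on the lines $\Re(\nu_kz)=d_k$, with $|\nu_k|=1$ and $d_k>0$. The formula
\begin{equation}\label{split}
f(z)=\sum_k\int_0^\infty a_k(r)e^{r(\nu_kz-d_k)}\,dr
\end{equation}
defines a bounded map from the families $a_k\in L^2(0,\infty)$ onto $E^2(Q)$, and this map has a bounded linear right inverse. The space $E^2(Q)$ is the Hardy--Smirnov space, and its norm is equivalent to the Hilbert norm $\|f\|_{L^2(\partial Q)}$.
\end{lemma}

\begin{proof}
Boundedness follows from \eqref{carleson}. If $f\in E^2(Q)$, the integrals of $|f|^2$ over the curves $\theta\,\partial Q$, $0<\theta<1$, are at most $C\|f\|^2_{E^2(Q)}$. So $f$ is in the Hardy--Smirnov class. Every function of that class has nontangential boundary values in $L^2(\partial Q)$ and is their Cauchy integral \cite[Chapter 10]{Dur}. Fatou's lemma gives $\|f\|_{L^2(\partial Q)}\le C\|f\|_{E^2(Q)}$.

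For $\xi$ on the $k$-th side $\Sigma_k$ and $z\in Q$, we have $(\xi-z)^{-1}=\nu_k\int_0^\infty e^{-r\nu_k(\xi-z)}dr$. Thus the Cauchy integral has the form \eqref{split}, with
$$a_k(r)=\frac{\nu_k}{2\pi i}\int_{\Sigma_k}f(\xi)e^{-r(\nu_k\xi-d_k)}\,d\xi .$$
The exponent is purely imaginary, so $\|a_k\|_{L^2}\le C\|f\|_{L^2(\partial Q)}$ by Plancherel's theorem.
\end{proof}

We next introduce spaces of trajectories. Let $\delta(z)=\operatorname{dist}(z,\partial\Omega)$. This function is concave on $\overline\Omega$, and $\delta(0)=d$. We consider functions $u$ on $\Omega\times\R$ whose Fourier transform in time $\hat u(z,\tau)$ is holomorphic in $z$ and measurable in $\tau$, and we put
$$N_u(\tau)=\sup_{z\in\Omega}e^{\delta(z)|\tau|^{1/5}}|\hat u(z,\tau)|,\qquad \|u\|_{Y^k}=\big\|(1+|\tau|)^{k/5}N_u\big\|_{L^2(\R)} .$$
These norms define Banach spaces $Y^0$, $Y^1$ and $Y^2$. We set
$$X=\{u\in Y^2\cap C_b(\R;E^2(\Omega));\ \partial_zu\in Y^1\},$$
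with the sum of the three norms.

By Fourier inversion and Cauchy's inequalities, elements of $Y^0$ are smooth and satisfy $G^{1,5}$ estimates for $z$ in any compact subset of $\Omega$. By Plancherel's theorem, their restrictions to $(-1,0)\times\R$ are square integrable. A compactly supported $G^2$ function of $t$ has Fourier transform $O(\exp(-c|\tau|^{1/2}))$. Since $|\tau|^{1/5}$ is subadditive, multiplication by such a function is bounded on $Y^k$ and on $X$. We fix one such real function $\chi$, equal to $1$ near $[0,T]$.

The exponents $\frac25$ and $\frac15$ are less than $\frac12$. Hence $C_c^\infty(0,T)^2$ is dense in $\cU$, and controls may be extended by zero and concatenated. The source term in the next result is included for use in Section \ref{sec4}.

\begin{proposition}\label{forward}
For $h\in\cU$, extended by zero, the system \eqref{sys} with $u_0=0$ has a solution $u_h$ on $[0,\infty)$. Extend it by zero to $t<0$. The formulas
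$$\cB h=\chi u_h,\qquad (\cG F)(t)=\chi(t)\int_{-\infty}^tS(t-t')\chi(t')F(t')\,dt'$$
define, by holomorphic extension in $x$, bounded operators $\cB:\cU\to X$ and $\cG:Y^0\to X$. The functions $\cB h$ and $\cG F$ vanish at $z=0$ together with their first two derivatives in $z$.
\end{proposition}

\begin{proof}
By density we may take $h\in C_c^\infty(0,T)^2$. Lifting the boundary data then gives a classical solution $u_h$, bounded in $H^5$. Let $u=u_h+\int_{-\infty}^tS(t-t')(\chi F)(t')\,dt'$. Denote by $U$, $H_1$, $H_2$ and $\tilde F$ the Fourier transforms of $e^{-t}u$, $e^{-t}h_1$, $e^{-t}h_2$ and $e^{-t}\chi F$. With $\lambda=1+i\tau$, we have
\begin{gather*}
(\lambda-p(\partial))U=\tilde F,\\
U(0)=U'(0)=U''(0)=0,\qquad U(-1)=H_1,\qquad U'(-1)=H_2.
\end{gather*}
Put $r=|\tau|^{1/5}$, $N=N_{e^{-t}\chi F}$ and
$$\Theta=|H_1|+(1+r)^{-1}|H_2|+(1+r)^{-4}N,$$
so that $\|(1+r)^2\Theta\|_{L^2(d\tau)}\le C(\|h\|_\cU+\|F\|_{Y^0})$. It suffices to estimate $e^{-t}u$ in $X$.

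For $\tau$ in a bounded set, we solve as in \eqref{res}, integrating along $[0,z]$. Since $\Delta(1+i\tau)\neq0$, the function $U$ extends to $\Omega$ with $|U|+|U'|\le C\Theta$. From now on $|\tau|$ is large. By conjugation we may assume $\tau<0$. Then \eqref{roots} reads
\begin{equation}\label{nuj}
\mu_j=r\nu_j+O(1/r),\qquad \nu_j=-\omega^je^{i\pi/10}.
\end{equation}
The $\nu_j$ with $j\ne0$ and their conjugates are the eight elements of $\mathcal V$. Let $d_j=\max_{\overline\Omega}\Re(\nu_jz)$, attained at a vertex $\xi_j$. Then $d_0=\cos(\pi/10)$ and $d_j=d$ for $j\ne0$. Moreover,
\begin{equation}\label{support}
\Re(\nu_jz)\le d_j-\delta(z),\qquad z\in\Omega.
\end{equation}

A particular solution of the equation, holomorphic in $\Omega$, is
$$U_*(z)=-\sum_j\frac1{p'(\mu_j)}\int_{\xi_j}^ze^{\mu_j(z-\xi)}\tilde F(\xi)\,d\xi .$$
Here we use that $\sum_j\mu_j^k/p'(\mu_j)=\delta_{k4}$ for $k\le4$. The function $\xi\mapsto\Re(\nu_j(\xi-z))+\delta(\xi)$ is concave. By \eqref{support} it is at least $\delta(z)$ at both ends of the segment $[\xi_j,z]$, and hence on all of it. Therefore
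\begin{equation}\label{Ustar}
|U_*^{(k)}(z)|\le Cr^{k-4}e^{-r\delta(z)}N,\qquad k\le2.
\end{equation}

Write $U=U_*+\sum_ja_je^{\mu_jz-rd_j}$. At $z=-1$, the exponentials with $j=0,-1$ have modulus comparable to $1$, and the other three are $O(e^{-rd})$. We divide the two conditions at $-1$ by $1$ and $r$, and invert a $2\times2$ Vandermonde matrix. This gives
$$|a_0|+|a_{-1}|\le C\Theta+Ce^{-rd}(|a_1|+|a_2|+|a_{-2}|).$$
Next we multiply the condition $U^{(k)}(0)=0$ by $r^{-k}e^{rd}$. Using \eqref{Ustar}, $d_0>d$ and a $3\times3$ Vandermonde matrix, we get
$$|a_1|+|a_2|+|a_{-2}|\le C\Theta+C(|a_0|+|a_{-1}|).$$
So $|a_j|\le C\Theta$ for large $r$. With \eqref{support} and \eqref{Ustar},
$$|U(z)|+r^{-1}|U'(z)|\le C\Theta e^{-r\delta(z)},$$
which gives the bounds in $Y^2$ and $Y^1$.

It remains to estimate the $E^2$ norm. Uniformly on $\Omega$,
$$U=\sum_ja_je^{r(\nu_jz-d_j)}+O(r^{-1}\Theta+r^{-4}N).$$
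The error is integrable in $\tau$ by the Cauchy--Schwarz inequality, because $r^{-3}$ is square integrable at infinity with respect to $d\tau$. Like the bounded frequencies, it contributes a bounded continuous function of $t$ with values in the bounded holomorphic functions on $\Omega$. The main terms contribute integrals
$$\frac5{2\pi}\int e^{-ir^5t}r^4a_j\,e^{r(\nu_jz-d_j)}\,dr,\qquad\text{where}\quad\int r^8|a_j|^2dr\le C\int r^4\Theta^2d\tau .$$
By \eqref{carleson} and dominated convergence, these belong to $C_b(\R;E^2(\Omega))$ with the required bound.
\end{proof}

For the converse we work in the half-plane $\Pi=\{\Re\lambda\le-\kappa\}$, on which $|\arg\rho|<\pi/10$. We fix $\kappa\ge R_*$ so large that $\Re\rho\ge2r_0$ on $\Pi$. Let $\cH$ be the space of functions continuous on $\Pi$ and holomorphic inside, with
$$\|F\|_\cH=\sup_\Pi|F|+\Big(\int_\R|F(-\kappa+i\tau)|^2|\rho|^{-4}\,d\tau\Big)^{1/2}<\infty .$$
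It contains every such function that is $O(1/\rho)$, and it is stable under multiplication by bounded ones. Along $\partial\Pi$ we have $d\rho/d\tau=-i/(5\rho^4)$ and $|\arg\rho^4|<2\pi/5$. So $\rho$ describes a Lipschitz graph, and \eqref{carleson} gives
\begin{equation}\label{LH}
\|\cL q(\nu\rho)\|_\cH\le C\|q\|_{L^2}\qquad\text{if }\operatorname{supp}q\subset[0,2],\ |\nu|=1,\ |\arg\nu|\le2\pi/5 .
\end{equation}

\begin{proposition}\label{backward}
Let $Q$ be as in Theorem \ref{thmB}, let $f\in E^2(Q)$ be compatible, and let $\iota\in\{1,2\}$. There are functions $U(\cdot,\lambda)\in H^5(-1,0)$, $\lambda\in\Pi$, such that
$$(p(\partial)-\lambda)U=f,\qquad U(0)=U'(0)=U''(0)=0,\qquad U^{(2-\iota)}(-1)=0,$$
and
\begin{equation}\label{adm}
\sup_{x\in[-1,0]}\|\rho^{4-k}U^{(k)}(x,\cdot)\|_\cH<\infty,\qquad k=0,1.
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Step 1: A particular solution.} Let $\zeta_0=-1$, $\zeta_{\pm1}=-\beta\omega^{\mp1}$ and $\zeta_{\pm2}=0$. These points are the vertices of $K$. For $x\in[-1,0]$ define
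$$I_j(x,\lambda)=\int_{\zeta_j}^xe^{\mu_j(x-\xi)}f(\xi)\,d\xi,\qquad U_0=\sum_j\frac{I_j}{p'(\mu_j)},$$
integrating along $[\zeta_j,0]\cup[0,x]$. Then $(p(\partial)-\lambda)U_0=f$, and $U_0^{(k)}=\sum_j\mu_j^kI_j/p'(\mu_j)$ for $k\le4$. Observe that
\begin{equation}\label{angles}
\omega^j(x-\zeta_j)=\begin{cases}1-|x|,&j=0,\\(1-|x|)\beta+|x|\omega^{\mp1},&j=\pm1,\\|x|e^{\mp i\pi/5},&j=\pm2.\end{cases}
\end{equation}
In every case this number lies in the closed sector $|\arg|\le2\pi/5$.

Suppose first that $f$ is holomorphic near $\overline Q$. Then we may integrate along the segment $[\zeta_j,x]$. On it, with $s=|x-\xi|$, we have $e^{\mu_j(x-\xi)}=e^{-\nu\rho s}+O(1/\rho)$, where $\nu$ is the unit vector in the direction of \eqref{angles}. By \eqref{LH},
\begin{equation}\label{Ij}
\sup_{x\in[-1,0]}\|I_j(x,\cdot)\|_\cH\le C\|f\|_{E^2(Q)} .
\end{equation}
Compatibility has not been used so far. For general $f$, we apply \eqref{Ij} to $f(\theta\,\cdot)$ and let $\theta\uparrow1$. These functions converge to $f$ in $L^2$ on each segment $[0,\zeta_j]$, so \eqref{Ij} persists by Fatou's lemma. Hence $U_0$ satisfies \eqref{adm}.

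Let $q_2(\mu)=(\mu-\mu_2)(\mu-\mu_{-2})$ and
$$B(\lambda)=(q_2(\partial)U_0)(0)=\sum_{|j|\le1}\alpha_jI_j(0,\lambda),\qquad \alpha_j=\prod_{|i|\le1,\ i\ne j}(\mu_j-\mu_i)^{-1}.$$
The next two steps show that compatibility makes $B$ exponentially small:
\begin{equation}\label{key}
\rho^2e^{\beta\rho}B\in\cH .
\end{equation}

\smallskip\textbf{Step 2: Decay faster than any power.} In this step $\rho\to+\infty$ along the real axis. For $g$ holomorphic in $Q$, let
$$\Lambda(g)=\sum_{|j|\le1}\alpha_j\int_{\zeta_j/2}^0e^{-\mu_j\xi}g(\xi)\,d\xi,$$
so that $B=\Lambda(f)+O(e^{-c\rho})$. Fix $n\ge1$ and put
$$g_n=-q_2(\partial)\sum_{k=0}^{n-1}\lambda^{-k-1}p(\partial)^kf .$$
Compatibility gives $g_n(0)=0$. Also, $\prod_{|j|\le1}(\partial-\mu_j)\,g_n=f-\lambda^{-n}p(\partial)^nf$. Integrating, we find
$$\Lambda(f)-\lambda^{-n}\Lambda(p(\partial)^nf)=\sum_{|j|\le1}\alpha_j\Big[e^{-\mu_j\xi}\prod_{|i|\le1,\ i\ne j}(\partial-\mu_i)\,g_n\Big]_{\zeta_j/2}^0=g_n(0)+O(e^{-c\rho}).$$
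The last equality uses Lagrange's identity $\sum_j\alpha_j\prod_{i\ne j}(\mu-\mu_i)=1$. Thus $B=O(\rho^{-5n})$ for every $n$.

\smallskip\textbf{Step 3: Exponential decay.} We separate the part $[-1,-\beta]$ of the path in $I_0(0,\lambda)$, and put $\xi=-\omega^{-j}s$ in what remains. This gives
\begin{equation}\label{Bsplit}
\rho^2B=\rho^2\alpha_0e^{\beta\mu_0}I_0(-\beta,\lambda)+B_1,\qquad
B_1=\int_0^\beta e^{-\rho s}\sum_{|j|\le1}b_j(s,\rho)f(-\omega^{-j}s)\,ds,
\end{equation}
where $b_j(s,\rho)=\rho^2\alpha_j\omega^{-j}\exp((\omega^{-j}\mu_j+\rho)s)$. By \eqref{roots}, $b_j$ is holomorphic and bounded for all complex $|s|\le1$ and $|\rho|\ge r_0$. Expanding at $\rho=\infty$, we get
$$\sum_{|j|\le1}b_j(s,\rho)f(-\omega^{-j}s)=\sum_{n\ge0}\psi_n(s)\rho^{-n},\qquad|\psi_n(s)|\le Cr_0^n\sum_{|j|\le1}|f(-\omega^{-j}s)| .$$
The $\psi_n$ are holomorphic in the convex open set $\{s;\ -\omega^{-j}s\in Q\text{ for }|j|\le1\}$, which contains $[0,\beta)$. Since $\rho^{-n}$ is the Laplace transform of $s^{n-1}/(n-1)!$, Fubini's theorem gives $B_1=\cL g(\rho)$ for $\Re\rho>r_0$, where
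$$g(s)=\psi_0(s)\mathbf 1_{s<\beta}+\sum_{n\ge1}\int_0^{\min\{s,\beta\}}\frac{(s-\sigma)^{n-1}}{(n-1)!}\psi_n(\sigma)\,d\sigma .$$
The series is bounded by $C\|f\|_{E^2(Q)}e^{r_0s}$. With $\min\{s,\beta\}$ replaced by $s$, it converges locally uniformly in the convex set above. So $g$ is real analytic on $[0,\beta)$.

By Step 2 and \eqref{Bsplit}, $\cL g(\rho)$ decays faster than any power as $\rho\to+\infty$. Watson's lemma, $\cL g(\rho)\sim\sum_n g^{(n)}(0)\rho^{-n-1}$, shows that every derivative of $g$ vanishes at $0$. Hence $g=0$ on $[0,\beta)$, and on $\Pi$
$$|e^{\beta\rho}B_1|\le C\int_0^\infty e^{(r_0-\Re\rho)s}\,ds\le C/|\rho| .$$
Together with \eqref{Ij} and \eqref{Bsplit}, this proves \eqref{key}.

\smallskip\textbf{Step 4: The boundary conditions.} By \eqref{angles}, the functions $e^{\mu_1x-\beta\rho}$ and $e^{\mu_{\pm2}x}$ are bounded on $[-1,0]\times\Pi$. In view of \eqref{key},
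$$U_1=U_0-\frac{B}{q_2(\mu_1)}e^{\mu_1x}$$
satisfies \eqref{adm}, and $(q_2(\partial)U_1)(0)=0$.

Next choose $c_\pm$ so that $U_2=U_1-c_+e^{\mu_2x}-c_-e^{\mu_{-2}x}$ satisfies $U_2(0)=U_2'(0)=0$. The functions $\rho^4c_\pm$ are combinations of $\rho^4U_1(0)$ and $\rho^3U_1'(0)$ with bounded holomorphic coefficients. So $U_2$ satisfies \eqref{adm}. Moreover,
$$U_2''(0)=(q_2(\partial)U_2)(0)=(q_2(\partial)U_1)(0)=0.$$

Finally, we remove one input by setting
$$U=\begin{cases}U_2-U_2'(-1)\,G/\gamma_1,&\text{if }\iota=1,\\ U_2-U_2(-1)\,G'/\gamma_1,&\text{if }\iota=2.\end{cases}$$
This keeps the equation and the conditions at $0$, and gives $U^{(2-\iota)}(-1)=0$. By Lemma \ref{asym}(ii), it preserves \eqref{adm}.
\end{proof}

\subsection{Reachable states}

\begin{proof}[Proof of Theorem \ref{thmB}]
Clearly each of (b), (c) implies (a), and (d) implies (e).

Assume (a). By Proposition \ref{forward}, $u=\cB h$ is smooth on $\Omega\times\R$ and $u_1\in E^2(\Omega)$. For $k\le2$ we have $\partial_x^kp(\partial_x)^nu_1(0)=\partial_t^n\partial_x^ku(0,T)=0$. Thus (d) holds.

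Assume (e) and fix $\iota$. Take $U$ from Proposition \ref{backward} with $f=u_1$, and put $H_1=U(-1,\cdot)$ and $H_2=U'(-1,\cdot)$. By \eqref{adm}, $\|U\|_{L^2(-1,0)}$, $|H_1|$ and $|H_2|$ are $O(|\lambda|^{-3/5})$. So $U$, $H_1$ and $H_2$ lie in the Hardy space of $\Pi$. By the Paley--Wiener theorem,
$$U=\int_{-\infty}^0e^{-\lambda t}u(t)\,dt,\qquad H_k=\int_{-\infty}^0e^{-\lambda t}h_k(t)\,dt,$$
with $e^{\kappa t}u$ and $e^{\kappa t}h_k$ square integrable. Again by \eqref{adm},
$$\int_{\partial\Pi}\big(|\lambda|^{4/5}|H_1|^2+|\lambda|^{2/5}|H_2|^2\big)|d\lambda|<\infty .$$
Hence $(h_1,h_2)\in H^{2/5}\times H^{1/5}$ on bounded intervals, and only $h_\iota$ may be nonzero.

For real $\psi\in D(A^*)$, integration by parts gives
$$\lambda\langle U,\psi\rangle+\langle u_1,\psi\rangle=\langle U,A^*\psi\rangle-H_1\psi^{(4)}(-1)+H_2\psi'''(-1).$$
The Laplace transform is injective and $D(A^*)$ is separable. So, for all $t<0$ outside a null set independent of $\psi$,
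$$\langle u(t),\psi\rangle=\langle u_1,\psi\rangle-\int_t^0\big(\langle u,A^*\psi\rangle-h_1\psi^{(4)}(-1)+h_2\psi'''(-1)\big)\,dt' .$$
Take real parts, and choose $t_0\in(-T,0)$ outside the null set. By uniqueness in $L^2(t_0,0;L^2)$, the control $h$ steers $u(t_0)$ to $u_1$ in time $|t_0|$. By Theorem \ref{thmA}, a control acting through the same input steers $u(t_0)$ to $0$ in that time. Their difference, preceded by the zero control, steers $0$ to $u_1$ in time $T$. This proves (b) and (c).

The map $h\mapsto(\cB h)(T)$ is therefore a bounded surjection from the Hilbert space $\cU_\iota$ onto $\cR$, which is closed in $E^2(\Omega)$. So it has a bounded linear right inverse.

Suppose finally that all elements of $\cR$ extend to a connected open set $\Omega'\supsetneq\Omega$. By the closed graph theorem, the extension map is continuous for locally uniform convergence on $\Omega'$. Since $\Omega$ is convex, $\Omega'$ contains a point $z_*\notin\overline\Omega$. Reflecting $\Omega'$ in the real axis if necessary, we have $\Re(\nu_kz_*)>d$ for some $k\ne0$, in the notation \eqref{nuj}. For $\lambda=1-ir^5$, the function
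$$f_r=G'-\mu_0G=\sum_{j\ne0}\frac{\mu_j-\mu_0}{p'(\mu_j)}e^{\mu_jz}$$
belongs to $\cR+i\cR$, and $\|f_r\|_{E^2(\Omega)}\le Ce^{rd}$. But $\prod_{j\ne0,k}(\partial-\mu_j)f_r=e^{\mu_kz}$. Cauchy's inequalities give $|e^{\mu_kz_*}|\le Cr^3e^{rd}$, which is false for large $r$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $Q$ be the open kite with vertices $\varepsilon$, $-1$ and $\beta e^{\pm3\pi i/5}$. For $\varepsilon>0$ small and $\ell>1$ close to $1$, the function $f(z)=u_1(\ell z)$ is holomorphic near $\overline Q$. It is compatible for the corresponding polynomial $p$, because $p(\partial)f(z)=-\ell^5(Pu_1)(\ell z)$. Theorem \ref{thmB} and Proposition \ref{forward} give a trajectory $v\in X$ of $v_t=p(\partial_x)v$ from $0$ to $f$ in time $T/\ell^5$.

Since $[-1/\ell,0]$ is a compact subset of $\Omega$, the function $u(x,t)=v(x/\ell,t/\ell^5)$ belongs to $G^{1,5}([-1,0]\times[0,T])$. It solves \eqref{sys} with $h_1=u(-1,\cdot)$ and $h_2=u_x(-1,\cdot)$, and it goes from $0$ to $u_1$.
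\end{proof}

\section{The nonlinear system}\label{sec4}

From now on $\ell=1$. The difficulty is that $uu_x$ is not compatible in general, so the linear theory cannot be perturbed inside $\cR$. We first solve the nonlinear equation with the prescribed final state and no boundary conditions. We then show that the boundary conditions hold when the target is in $\mathcal M$.

\subsection{Auxiliary results}
We use the following form of the contraction principle. Let $\mathcal Q$ be a bilinear map on a Banach space, of norm at most $C_0$, and let $\|\bar u\|\le1/(8C_0)$. Then
\begin{equation}\label{quad}
u=\bar u+\mathcal Q(u,u)
\end{equation}
has exactly one solution with $\|u\|\le1/(4C_0)$. It is the limit of the Picard iterates starting from $0$, and $\|u\|\le2\|\bar u\|$.

Multiplying the free equation by $(x+1)u$ gives the smoothing estimate $\|S(\cdot)u_0\|_{Z_T}\le C\|u_0\|_{L^2}$; see \cite{ACD}. Since $H^1\subset L^\infty$, it follows that
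\begin{equation}\label{duhamel}
\Big\|\int_0^tS(t-t')(uv_x)(t')\,dt'\Big\|_{Z_T}\le C_0\|u\|_{L^2(0,T;H^1)}\|v\|_{L^2(0,T;H^1)},
\end{equation}
with constants that are uniform for bounded $T$. Applied on short intervals, \eqref{duhamel} shows that \eqref{mild} has at most one solution in $Z_T$. Note also that elements of $X$ restrict to elements of $Z_T$.

\begin{lemma}\label{bilinear}
For $u,v\in X$ we have $\|u\,\partial_zv\|_{Y^0}\le C\|u\|_X\|v\|_X$.
\end{lemma}

\begin{proof}
Subadditivity of $|\tau|^{1/5}$ gives $N_{u\partial_zv}\le N_u*N_{\partial_zv}$. We have $(1+|\tau|)^{-2/5}\in L^3$ and $(1+|\tau|)^{-1/5}\in L^6$. By H\"older's inequality,
$$\|N_u\|_{L^{6/5}}\le C\|u\|_{Y^2},\qquad\|N_{\partial_zv}\|_{L^{3/2}}\le C\|\partial_zv\|_{Y^1}.$$
Young's inequality, $L^{6/5}*L^{3/2}\subset L^2$, finishes the proof.
\end{proof}

\begin{lemma}\label{extension}
There is a bounded linear operator $\cE_0:E^2(\Omega)\to X$ such that $v=\cE_0g$ satisfies $v(\cdot,T)=g$ and solves $v_t+Pv=0$ for $z\in\Omega$ and $t$ near $[0,T]$.
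\end{lemma}

\begin{proof}
Let $(a_\nu)_{\nu\in\mathcal V}$ be the coefficients of $g$ given by the right inverse in Lemma \ref{smirnov}. For $R\ge r_0$, define
\begin{align*}
(\mathcal T_Rg)(z,t)=\chi(t)\sum_{\nu\in\mathcal V}\Big(&\int_0^Ra_\nu(r)e^{r\nu z-rd+p(r\nu)(t-T)}\,dr\\
&+\int_R^\infty a_\nu(r)e^{\mathsf m(r\nu)z-rd+r^5\nu^5(t-T)}\,dr\Big).
\end{align*}
Each integrand solves the linear equation. The first integral is entire in $(z,t)$, so its product with $\chi$ lies in $X$, with norm at most $C_R\|g\|_{E^2(\Omega)}$.

Since $\nu^5=\pm i$, the second integral is a Fourier integral in $\tau=\pm r^5$. Its Fourier transform is bounded by $Cr^{-4}|a_\nu(r)|e^{-r\delta(z)}$, and that of its $z$-derivative by $r$ times this quantity. This gives the bounds in $Y^2$ and $Y^1$. Replacing $\mathsf m(r\nu)$ by $r\nu$ in that integral makes an error that is continuous in $t$ and, uniformly on $\Omega\times\R$, at most
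$$C\int_R^\infty|a_\nu(r)|\,r^{-1}dr\le CR^{-1/2}\|g\|_{E^2(\Omega)} .$$
With \eqref{carleson}, this gives the bound in $C_b(\R;E^2(\Omega))$. It also gives
$$\|(\mathcal T_Rg)(T)-g\|_{E^2(\Omega)}\le CR^{-1/2}\|g\|_{E^2(\Omega)}.$$
For large $R$ the operator $g\mapsto(\mathcal T_Rg)(T)$ is therefore invertible. We obtain $\cE_0$ by composing $\mathcal T_R$ with its inverse.
\end{proof}

\subsection{Local controllability}

\begin{proof}[Proof of Theorem \ref{thmC}]
We work with functions that are real on $(-1,0)$, and replace $\cE_0$ by its real part. Let $\cN(u)=-\cG(u\,\partial_zu)$. By Proposition \ref{forward} and Lemma \ref{bilinear}, this is a bounded quadratic map on $X$. For $t$ near $[0,T]$ we have $(\partial_t+P)\cN(u)=-u\,\partial_zu$ on $(-1,0)$, and hence on $\Omega$.

\smallskip\textbf{Step 1: Proof of (i).} For small $h$, the equation
\begin{equation}\label{fp1}
u=\cB h+\cN(u)
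\end{equation}
has a unique small solution in $X$, and $\|u\|_X\le C\|h\|_\cU$. The Picard iterates vanish for $t\le0$, and so does $u$. Thus $u$ solves \eqref{mild} with $u_0=0$. It is smooth on $\Omega\times\R$ and satisfies the three conditions at $z=0$. Hence
$$\partial_x^kJ_n(u(\cdot,T))(0)=\partial_t^n\partial_x^ku(0,T)=0,\qquad k\le2,$$
that is, $u(\cdot,T)\in\mathcal M$.

\smallskip\textbf{Step 2: Proof of (ii) when $u_0=0$.} By Lemma \ref{smirnov}, there is a bounded projection $\mathcal P$ onto the closed subspace $\cR$. Let $\mathcal C:\cR\to\cU_\iota$ be the right inverse from Theorem \ref{thmB}, and set
$$\cE g=\cB\,\mathcal C\mathcal Pg+\cE_0(g-\mathcal Pg).$$
Then $\cE g$ solves the linear equation for $t$ near $[0,T]$, and $(\cE g)(T)=g$. The equation
\begin{equation}\label{fp2}
u=\cN(u)+\cE\big(u_1-\cN(u)(T)\big)
\end{equation}
has the form \eqref{quad}. For small $u_1$ it has a solution with $\|u\|_X\le C\|u_1\|_{E^2(\Omega)}$. This function solves the nonlinear equation for $t$ near $[0,T]$, and $u(\cdot,T)=u_1$.

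Since $u_1\in\mathcal M$, we have $\partial_t^n\partial_z^ku(0,T)=0$ for $k\le2$ and all $n$. The same holds for $\cN(u)$, by Proposition \ref{forward}. Let $g=u_1-\cN(u)(T)$, so that $\cE g=u-\cN(u)$. Then
$$\partial_z^k(-P)^ng(0)=\partial_t^n\partial_z^k(\cE g)(0,T)=0,\qquad k\le2,\ n\ge0.$$
So $g\in\cR$ and $g-\mathcal Pg=0$. Thus \eqref{fp2} reduces to \eqref{fp1} with $h=\mathcal Cg\in\cU_\iota$, and $\|h\|_\cU\le C\|u_1\|_{E^2(\Omega)}$. By the uniqueness in Step 1, $u$ is the solution issued from $u_0=0$.

\smallskip\textbf{Step 3: Proof of (ii) when $u_1=0$ and $T\le1$.} Divide $[0,T)$ into consecutive intervals of lengths $2^{-n-1}T$, $n\ge0$. On each one, we apply the linear null control \eqref{cost} associated with the current state, whose $L^2$ norm we call $\epsilon_n$.

Let $M_n=\exp(C_12^{n/3})$, with $C_1=C_1(T)$ large, and let $x_n=M_n\epsilon_n$. Suppose that $x_n\le1$. By \eqref{cost}, the smoothing estimate, \eqref{quad} and \eqref{duhamel}, the nonlinear solution exists on the $n$-th interval. There, the sum of its $Z$ norm and the $C^1$ norm of the control is at most $x_n$. The linear solution vanishes at the end of the interval, so only the quadratic term in \eqref{mild} remains, and $\epsilon_{n+1}\le x_n^2$. Hence $x_{n+1}\le M_{n+1}x_n^2$.

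Let $D=\prod_{k\ge0}M_k^{2^{-k}}$, which is finite. If $D\epsilon_0\le\frac12$, induction gives
$$x_n\le(D\epsilon_0)^{2^n},\qquad\sum_{n\ge0}x_n\le2D\epsilon_0 .$$
The concatenated solution belongs to $Z_T$ and vanishes at $t=T$. Each control is compactly supported inside its interval, and their $C^1$ norms are summable. So the concatenated control is in $\cU_\iota$, with norm at most $C\|u_0\|_{L^2}$.

\smallskip
In the general case, let $T_1=\min\{1,T/2\}$. We use Step 3 on $[0,T_1]$ and Step 2 on $[T_1,T]$.
\end{proof}

\end{document}
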